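\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\title{Call admission for a single on/off stream:\\ an unconditional and nearly tight limit on approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the rate at which requests for one pre-stored stream can be admitted when each transmission may be delayed. The stream needs the whole channel in $k$ time slots and nothing in the others, so the best rate is the packing density of a set of $k$ integers. First-fit admission attains this rate within a factor $k/2$. We prove that the exponent of $k$ cannot be improved. For every $0<\eps<1/2$, given the $k$ slots in binary, it is NEXP-complete to tell whether the channel can be kept busy at least a $k^{-\eps}$ fraction of the time or at most a $k^{-1+\eps}$ fraction. Hence, with no complexity assumption, no deterministic polynomial-time algorithm estimates the rate within $k^{1-\eps}$. The same gap is NP-hard when the stream is written out slot by slot. In particular, {\sc String Pack} is NP-hard to approximate within $k^{1-\eps}$ even for identical strings with $k$ ones.
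\end{abstract}

\section{Introduction}

A server of pre-stored video knows the bandwidth demand of each stream before anyone asks for it. After smoothing~\cite{SZKT}, this demand is a fixed piecewise constant envelope. A request that does not fit on arrival can be delayed until its peaks fall between those of the committed traffic. The basic provisioning question is how much traffic a channel can carry when these delays are chosen well.

Tryfonas, Papamichail, Mehler and Skiena~\cite{TPMS} gave an algorithm for the smallest feasible delay of one new request. For many requests they reduced {\sc Vertex Color} to {\sc String Pack}, the case of on/off streams on a channel of unit bandwidth, and excluded a constant approximation factor. Their reduction needs a different stream for every vertex. Jug\'e et al.~\cite{JKL} analyzed greedy algorithms for this packing problem and showed that its exact solution is NP-hard even for identical strings. They build on the hardness results of Codenotti, Gerace and Vigna for circulant graphs~\cite{CGV}.

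The case of identical streams is also a classical problem of combinatorial number theory, that of packing the integers with translates of a finite set. Every $k$-element set has packing density between $2/k^2$ and $1/k$, and both orders of magnitude occur (see~\cite{Wei,FKS}). The density is attained by a periodic packing and is computable~\cite{ST}, and a formula is known for $k=3$~\cite{LZ,FKS}. NEXP-hardness is known for other translation-invariant optimization problems. For example, Aharonov and Irani~\cite{AI} prove it for tilings of an $N\times N$ grid with additive error $\Omega(N^{1/4})$.

The problem we address is to locate the packing density of a given set between the two general bounds. For the server, this means deciding whether careful planning can nearly fill the channel with copies of one title, or whether every schedule leaves it almost idle.

We show that the two general bounds are essentially all that can be learned efficiently. When the $k$ integers are given in binary, it is NEXP-hard to distinguish density at least $k^{-1-\eps}$ from density at most $k^{-2+\eps}$ (Theorem~\ref{thm:main}). The reduction is deterministic, so the time hierarchy theorem turns this into an unconditional lower bound. When the integers are given in unary, the same gap is NP-hard. First fit, which gives each request its smallest feasible delay as in~\cite{TPMS}, matches both bounds up to $k^{O(\eps)}$.

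There are two obstacles. First, all streams have the same shape, so a displacement must encode both a position and the role played there. We achieve this with a \emph{self-aligning curve}, which combines the idea of the self-aligning strings of~\cite{TPMS} with an embedding by distinct differences as in~\cite{CGV}. Second, almost no slot may be wasted: $k$ slots forbid at most $k^2$ differences, and these must push the density down to nearly $k^{-2}$. For general graphs, Trevisan~\cite{Tre} obtains such economy from dispersers, which have to beat the eigenvalue bound~\cite{WZ}. We construct a translation-invariant substitute from arithmetic progressions.

Section~\ref{sec:model} defines the problem and analyzes first fit. Section~\ref{sec:hard} contains the reduction, and Section~\ref{sec:concl} concludes. The Appendix adapts known probabilistically checkable proofs to the periodic form from which the reduction starts.

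\section{Admission control of repeated requests}\label{sec:model}

\subsection{Formal definition}

Time is slotted and the channel has bandwidth $1$. A \emph{stream} is the finite set $A\subset\Z$ of slots in which it needs the channel. We write $k=|A|\ge2$ and $L=\max A-\min A+1$. A \emph{schedule} is a set $S\subseteq\Z$ of displacements such that the sets $x+A$, $x\in S$, are pairwise disjoint. Equivalently, $(S-S)\cap(A-A)\subseteq\{0\}$.

The \emph{admission rate}, or packing density, $d(A)$ is the supremum of the upper densities of schedules. The \emph{utilization} is $u(A)=k\,d(A)\le1$. We use the same terms for a subset $A$ of a finite abelian group $G$, where the density of $S$ is $|S|/|G|$. A set is \emph{$D$-free} if no difference of two of its elements lies in $D$.

Let $T_m(A)$ be the least number of consecutive slots that hold $m$ disjoint translates of $A$. This is the optimum of {\sc String Pack} on $m$ copies of the indicator string of $A$.

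\begin{lemma}\label{lem:finite}
$m/d(A)\le T_m(A)\le m/d(A)+L$.
\end{lemma}
\begin{proof}
Repeating an optimal packing of $m$ translates gives $d(A)\ge m/T_m(A)$. Conversely, let $W=\lceil m/d(A)\rceil$. Some schedule has $m$ elements among $W$ consecutive integers, since otherwise $d(A)\le(m-1)/W<d(A)$. These translates fit in $W-1+L$ slots.
\end{proof}

\subsection{A first-fit algorithm}

First fit gives each request the least nonnegative displacement that causes no collision. Its analysis is standard.

\begin{theorem}\label{thm:ff}
First fit attains rate at least $2/k^2\ge(2/k)\,d(A)$. It transmits $m$ requests within $(k/2+1)\,T_m(A)$ slots.
\end{theorem}
\begin{proof}
The chosen displacements increase. A request admitted at $x$ excludes at most $\binom k2+1\le k^2/2$ displacements from $x$ onward. So the $m$th displacement is at most $(m-1)k^2/2$. Finally, $d(A)\le1/k$ and $T_m(A)\ge\max(mk,L)$.
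\end{proof}

\subsection{Streams in finite groups}

It is easier to design a stream in a group $G=\Z_{n_1}\times\dots\times\Z_{n_\rho}$ and then unroll it. Given $A\subseteq G$, let $\hat A$ consist of the integer points of $\prod_i[0,2n_i)$ whose reduction lies in $A$. The linear map $\kappa(x)=\sum_i x_i\prod_{l<i}(3n_l)$ is a bijection from the integer points of $\prod_i[0,3n_i)$ to those of $[0,3^\rho|G|)$. Put $A'=\kappa(\hat A)$.

\begin{lemma}\label{lem:unroll}
$|A'|=2^\rho|A|$ and $(2/3)^\rho u(A)\le u(A')\le2^\rho u(A)$.
\end{lemma}
\begin{proof}
Identify $G$ with the box $\prod_i[0,n_i)$. If $S$ is a schedule for $A$, the sets $x+\hat A$, $x\in S$, are disjoint subsets of $\prod_i[0,3n_i)$. Hence $\kappa(S)+3^\rho|G|\Z$ is a schedule for $A'$, and $d(A')\ge3^{-\rho}d(A)$.

Conversely, if two points of the box differ in $G$ by an element of $A-A$, then their difference in $\Z^\rho$ lies in $\hat A-\hat A$. So for every schedule $S'$ for $A'$ and every $z\in\Z$, the set $\{x\in G:z+\kappa(x)\in S'\}$ is a schedule for $A$. Averaging over $z$ gives $d(A')\le d(A)$.
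\end{proof}

\section{The admission rate is inapproximable within $k^{1-\eps}$}\label{sec:hard}

The reduction passes from a periodic verifier to a periodic graph, then to a set of forbidden differences, and finally to a single stream.

\subsection{Tools and parameters}

\begin{definition}
Let $\Gamma$ be a finite abelian group and $V$ a finite set. A \emph{proof} is a function $F:V\times\Gamma\to\{\pm1\}$. A \emph{pattern} assigns values $\pm1$ to some pairs $(v,g)$. It \emph{occurs at} $x\in\Gamma$ if $F(v,x+g)$ equals the assigned value for each of these pairs. A \emph{check} is a set of patterns, and it \emph{passes at} $x$ if one of them occurs at $x$. A \emph{$\Gamma$-periodic verifier} is a list of checks. Its \emph{value} is the maximum over $F$ of the probability that a random check passes at a random $x$.
\end{definition}

The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:pcp}
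For every language $\cL\in\mathrm{NEXP}$ and integer $f\ge3$ there are positive integers $c,\rho_0$ with the following property. Given a word $w$ of length $n$ and an integer $N\ge2^{n^c}$ coprime to $6$, one can construct in time $(\log N)^{O(1)}$ a $\Z_N^{\rho_0}$-periodic verifier with at most $8^f$ patterns per check. Its value is $1$ if $w\in\cL$ and at most $2^{f+1-f^2}$ otherwise. For $\cL\in\mathrm{NP}$ the same holds with $N=1$, in time $n^{O(1)}$.
\end{lemma}

We also use Zuckerman's strong dispersers.

\begin{lemma}[\cite{Zuc}]\label{lem:zuc}
For every $\delta>0$ there is $c_1$ such that, for every fixed $0<\beta<1/2$ and all large $\nu$, there is a polynomial-time computable map $\Delta:[2^\nu]\times[t]\to[M]$ with $t\le c_1\nu/\log_2(1/\beta)$ and $M\ge2^{\nu/c_1}$ that has the following property. For every $X\subseteq[2^\nu]$ with $|X|\ge2^{\delta\nu}$, some $j$ satisfies $|\Delta(X,j)|\ge\beta M$.
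\end{lemma}

The \emph{bias} of a multiset $E$ in a finite abelian group is the maximum of $|\E_{a\in E}\chi(a)|$ over nontrivial characters $\chi$. The cyclic case of the next lemma follows Ajtai et al.~\cite{AIKPS}.

\begin{lemma}\label{lem:bias}
Let $K\ge3$ be an integer, and let $\Omega$ be a product of $\rho$ cyclic groups whose order has no prime factor below $K$. One can list in polynomial time a multiset in $\Omega$ of bias at most $\rho/K$ and size $(K\log_2(2|\Omega|))^{O(1)}$, where the exponent is absolute.
\end{lemma}
\begin{proof}
Let $N=|\Omega|>1$. Surjective homomorphisms do not increase bias, so we may work in $\Z_N^\rho$. Take the first $2K\lceil\log_2N\rceil$ primes $p$ not dividing $N$, and let $P$ be the largest. Let $E_0$ consist of the residues $ip^{-1}$ for these $p$ and $1\le i\le2KP$.

Fix an integer $0<|\xi|<N/2$, and let $b_p$ be the residue of $\xi p^{-1}$ of least absolute value. If $|b_p|<N/(2P)$, then $pb_p=\xi$ as integers, which happens for at most $\log_2N$ primes. For every other $p$, the geometric sum $\sum_i\exp(2\pi\mathrm{i}\,ib_p/N)$ has modulus at most $P$. Hence $E_0$ has bias at most $1/K$.

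Now take the points $(a,ab,\dots,ab^{\rho-1})$ with $a\in E_0$ and $0\le b<K$. A nonzero polynomial over $\Z_N$ of degree less than $\rho$ vanishes at fewer than $\rho$ of these $b$. To see this, divide by the greatest common divisor $g$ of $N$ and the coefficients, and reduce modulo a prime factor of $N/g$. The bias is therefore at most $(\rho-1)/K+1/K$.
\end{proof}

Fix $0<\eps<1/2$ and a language $\cL$ in NEXP. We choose constants in the following order.
\begin{enumerate}
\item Take a rational $0<\delta\le\eps/7$, and take $c_1$ from Lemma~\ref{lem:zuc}.
\item Take $f\ge3$ with $3fc_1\le\delta(f^2-f-3)$, and put $\beta=2^{f+3-f^2}$. Take $c,\rho_0$ from Lemma~\ref{lem:pcp}.
\item Take an integer $s$ that is large in terms of $\delta$ alone, and put $r=s^2$.
\item Take $C$ large in terms of all of the above.
\end{enumerate}

Let the input $w$ have sufficiently large length $n$, and put $\nu=\lceil C\log_2n\rceil$. Take $\Delta,t,M$ from Lemma~\ref{lem:zuc}, so that $t=O(\log n)$ and $8^{ft}\le2^{\delta\nu}$. Let $K$ be the least prime above $2^{(1+\delta)\nu}$. Choose distinct primes $p_1,\dots,p_t$ in $(K,2K)$ and put
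\[
N_j=p_j^{\,n^c},\qquad \Gamma_j=\Z_{N_j}^{\rho_0},\qquad \Gamma=\Gamma_1\times\dots\times\Gamma_t .
\]
By the Chinese remainder theorem, $\Gamma$ and its subgroups $\Gamma^{(j)}=\{x:x_j=0\}$ are products of $\rho_0$ cyclic groups. Also $\log|\Gamma|=O(n^c\log^2n)$. For the NP-hardness statement we take $\cL\in\mathrm{NP}$ and $N_j=1$ instead, and nothing else changes.

Construct a verifier for $w$ over each $\Gamma_j$. As $\log N_j\le n^{c+1}$, each has size at most $n^{c_2}$, with $c_2$ independent of $C$. We can therefore choose $C$ so that
\begin{equation}\label{eq:small}
n^{c_2}\le M,\qquad t\,n^{2c_2}\le K^\delta,\qquad n^{(c+1)s}\le K^\delta .
\end{equation}
From now on, the constants in exponents written $K^{O(1)}$ or $K^{O(s)}$ are absolute. Factors that depend only on the constants above are less than $K$ for large $n$.

\subsection{A periodic graph with $K$ types}

We combine the verifiers in a consistency graph, as in~\cite{FGLSS,Zuc}. If verifier $j$ has $R_j$ checks, let $y\in[M]$ name check number $y\bmod R_j$. A \emph{type} is a tuple $(z,P_1,\dots,P_t)$, where $z\in[2^\nu]$ and $P_j$ is a pattern of check $\Delta(z,j)$ of verifier $j$. There are at most $2^\nu8^{ft}<K$ types. We add dummy types to make exactly $K$, and identify the types with $\F_K$.

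The vertices are the pairs $(\tau,x)\in\F_K\times\Gamma$. Unless $\tau$ is a dummy, the vertex \emph{asserts} that $P_j$ occurs at $x_j$ in the $j$th proof, for every $j$. Two vertices of \emph{different} types are adjacent if one type is a dummy, or if they assert opposite values for some proof bit. Thus, for $\tau\ne\tau'$, the vertices $(\tau,x)$ and $(\tau',x')$ are adjacent exactly when $x-x'$ lies in a certain set $C_{\tau\tau'}$. This set is either $\Gamma$ or a union of at most $tn^{2c_2}$ cosets of the subgroups $\Gamma^{(j)}$.

\begin{lemma}\label{lem:graph}
If $w\in\cL$, some independent set has at least $\frac12K^{1-\delta}|\Gamma|$ vertices. Otherwise every independent set has at most $3K^{2\delta}|\Gamma|$ vertices.
\end{lemma}
\begin{proof}
If $w\in\cL$, fix proofs that pass all checks everywhere. For each $z$ and $x$, some vertex $((z,P_1,\dots,P_t),x)$ agrees with them. These $2^\nu|\Gamma|\ge\frac12K^{1-\delta}|\Gamma|$ vertices are independent.

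Let $w\notin\cL$ and let $I$ be independent. If $I$ uses a dummy type, it uses no other type and $|I|\le|\Gamma|$. Otherwise, call a proof bit \emph{disputed} if vertices of $I$ assert both values for it. All vertices of $I$ that mention a given disputed bit have the same type. For a bit of the $j$th proof there are thus at most $n^{c_2}|\Gamma|/|\Gamma_j|$ of them, and that proof has at most $n^{c_2}|\Gamma_j|$ bits. By~\eqref{eq:small}, deleting all vertices that mention a disputed bit removes at most $K^\delta|\Gamma|$ vertices. The rest agree with some proofs $F_1,\dots,F_t$.

Let $\pi_j(y)$ be the fraction of $\Gamma_j$ at which check $y$ passes on $F_j$. Since the coordinates $x_j$ are independent, the number of remaining vertices is at most $8^{ft}|\Gamma|\,\Sigma$, where
\[
\Sigma=\sum_{z}\prod_{j}\pi_j(\Delta(z,j)).
\]
Form random sets $B_j\subseteq[M]$ by including each $y$ independently with probability $\pi_j(y)$. Then $\Sigma$ is the expected number of $z$ with $\Delta(z,j)\in B_j$ for all $j$. The verifiers have value at most $\beta/4$ and $R_j\le M$, so $\E|B_j|\le\beta M/2$. The Chernoff bound gives $\Pr[|B_j|\ge\beta M]\le e^{-\beta M/6}$. If all $|B_j|<\beta M$, fewer than $2^{\delta\nu}$ values of $z$ qualify, by Lemma~\ref{lem:zuc}. Hence $\Sigma\le2^{\delta\nu}+2^\nu te^{-\beta M/6}\le K^\delta+1$, and the bound follows.
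\end{proof}

\subsection{Self-aligning curves}

We now encode the type in the displacement. Let $J=\lceil K^\delta\rceil$ and $H=\F_K\times\F_K\times\Z_J$. For a function $h:\F_K\to\Z_J$, define the curve
\[
\Phi=\{\phi(\tau):\tau\in\F_K\},\qquad \phi(\tau)=(\tau,\tau^2,h(\tau)).
\]
For $\tau\ne\tau'$, the first two coordinates of $\phi(\tau)-\phi(\tau')$ determine both $\tau$ and $\tau'$. Call $X\subseteq H$ \emph{compatible} if $X-X\subseteq\Phi-\Phi$. Any two points of a compatible set lie on a common translate of $\Phi$, but different pairs may use different translates. The short third coordinate forces them into line.

\begin{lemma}\label{lem:align}
In time polynomial in $K$ one can find $h$ such that every compatible set is covered by $O_\delta(\log K)$ translates of $\Phi$ and $-\Phi$.
\end{lemma}
\begin{proof}
Let $p,q\in H$ have different first coordinates. There is a unique pair of types $\alpha(p,q)\ne\alpha(q,p)$ such that $p-q$ agrees with $\phi(\alpha(p,q))-\phi(\alpha(q,p))$ in the first two coordinates. These types do not depend on $h$. The points of a compatible set have distinct first coordinates, and for them the agreement holds in all three coordinates.

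Fix an even integer $m>24/\delta$. Call a set of $m$ points with distinct first coordinates \emph{rich} if $\alpha$ takes at least $m^2/4$ values on its ordered pairs. Compatibility of such a set prescribes $h(\alpha(p,q))-h(\alpha(q,p))$ for each pair. These equations form a graph on at least $m^2/4$ types with no isolated vertex, so a spanning forest has at least $m^2/8$ edges. For random $h$, the expected number of compatible rich sets is thus at most $K^{3m}J^{-m^2/8}<1$. There are polynomially many events, each depending on at most $m^2$ values of $h$. So the method of conditional expectations finds an $h$ for which no rich set is compatible.

Let $X$ be nonempty and compatible, and let $b$ be the largest number of its points on one translate of $\Phi$ or $-\Phi$. We claim that $|X|\le m^3b$. Suppose not, and fix $Q\subset X$ of size $m/2$. We choose $m/2$ further points $p$ one at a time, keeping all the types $\alpha(p,q)$, $q\in Q$, distinct. A candidate $p$ can fail in three ways.
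\begin{enumerate}
\item It lies in $Q$ or has been chosen already. This excludes fewer than $m$ points.
\item It has $\alpha(p,q)=\alpha(p,q')$ for distinct $q,q'\in Q$. Then $p$ lies on the unique translate of $\Phi$ through $q$ and $q'$. This excludes at most $m^2b/8$ points.
\item It has $\alpha(p,q)=\tau$ for one of the at most $m^2/4$ types $\tau$ already used. Then $p\in q+\phi(\tau)-\Phi$. This excludes at most $m^3b/8$ points.
\end{enumerate}
A candidate always remains, so we obtain a compatible rich set, a contradiction.

Thus one translate covers an $m^{-3}$ fraction of $X$. Subsets of $X$ are compatible and $|X|\le K$, so repeating this step proves the lemma.
\end{proof}

Let $G=\Gamma\times H$. We would like to forbid the symmetric set of differences
\[
D_0=\bigl(\Gamma\times(H\setminus(\Phi-\Phi))\bigr)\ \cup\ \bigcup_{\tau\ne\tau'}\bigl(C_{\tau\tau'}\times\{\phi(\tau)-\phi(\tau')\}\bigr).
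\]
It may be too large to list, but it is a union of $K^{O(1)}$ cosets $g+\Theta$ with $\Theta\in\{\Gamma,\Gamma^{(1)},\dots,\Gamma^{(t)}\}$. Sums of five independent elements of the multiset of Lemma~\ref{lem:bias} form a multiset $E_\Theta$ in $\Theta$ of size $K^{O(1)}$ and bias at most $(\rho_0/K)^5\le K^{-4}$. Let $D\subseteq D_0$ be the union of the sets $\pm(g+E_\Theta)$. Then $0\notin D$ and $|D|=K^{O(1)}$.

\begin{lemma}\label{lem:base}
If $w\in\cL$, some $D$-free subset of $\Gamma\times\Phi$ has at least $\frac12K^{1-\delta}|\Gamma|$ elements. Otherwise every $D$-free subset of $G$ has at most $K^{3\delta}|\Gamma|$ elements.
\end{lemma}
\begin{proof}
Since nonzero differences of $\Phi$ determine both types, a subset of $\Gamma\times\Phi$ is $D_0$-free exactly when it corresponds to an independent set. So Lemma~\ref{lem:graph} gives the first statement.

Let $w\notin\cL$. A $D_0$-free set projects to a compatible subset of $H$. Translation and negation preserve $D_0$-freeness. By Lemmas~\ref{lem:align} and~\ref{lem:graph}, such a set therefore has $O_\delta(K^{2\delta}\log K)|\Gamma|$ elements.

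Now let $S$ be $D$-free. Delete every point that, for some $\Theta$, lies in a $\Theta$-coset where $S$ has relative density at most $K^{-4}$. This removes at most $(t+1)K^{-4}|G|\le|\Gamma|$ points. Suppose that two remaining points have their difference in one of the cosets $g+\Theta$. Let $\mu,\mu'>K^{-4}$ be the relative densities of $S$ in their $\Theta$-cosets. Take $x$ at random in the second coset and $a$ at random in $E_\Theta$. By Fourier expansion,
\[
\Pr[x\in S,\ x+g+a\in S]\ge\mu\mu'-K^{-4}\sqrt{\mu\mu'}>0 .
\]
This contradicts $D$-freeness. So the remaining set is $D_0$-free, and the bound follows.
\end{proof}

\subsection{Dense sets meet along small progressions}

The gap in Lemma~\ref{lem:base} is nearly $K$, but $|D|$ is a larger power of $K$. To repair this we will pass to $G^r$, which raises the gap to the power $r$, and pay for $D$ only once. This requires joining sets of density $K^{-r}$ by only $K^{r+o(r)}$ differences, where the bias estimate above would need $K^{2r}$.

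The next lemma does this for sets that are sparse at the same scales. We cut a chain of subgroups into $s$ parts that share the sparsity evenly, and use the same random generators in every part. Guessing cut points and reusing a seed across blocks are techniques from the theory of extractors; see~\cite{NT}. Put $\ell=s(s+4)=r+4s$.

\begin{lemma}\label{lem:prog}
Let $\Omega$ be a product of $\rho$ cyclic groups, with all prime factors of $|\Omega|$ in $[K,2K]$ and $\log_2|\Omega|\le K$. Let $K$ be large in terms of $\rho$ and $s$. In time polynomial in $K$ one can list a family $\cW$ of $K^{O(s)}$ homomorphisms $W:\Z^\ell\to\Omega$ with the following property. The subsets of $\Omega$ of density at least $K^{-r}$ fall into at most $(1+\log_2|\Omega|)^s$ classes, and for any $X,X'$ in one class there are $W\in\cW$ and an integer vector $\mathbf c\in(-K,K)^\ell$ with $W(\mathbf c)\in X-X'$.
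\end{lemma}
\begin{proof}
Fix a chain $0=\Omega_0<\Omega_1<\dots<\Omega_e=\Omega$ with prime indices, in which $\Omega_i=\theta_i(\Omega)$ for a map $\theta_i$ that multiplies each coordinate by an integer. Here $e\le\log_2|\Omega|\le K$. Let $E$ be the multiset in $\Omega$ given by Lemma~\ref{lem:bias}. For every \emph{profile} $0\le i_1\le\dots\le i_s=e$ and every $\mathbf a\in E^{s+4}$, put into $\cW$ the map
\[
W(\mathbf c)=\sum_{l=1}^{s}\sum_{b=1}^{s+4}c_{lb}\,\theta_{i_l}(a_b).
\]
The classes will correspond to the profiles.

\emph{The profile of a set.} Put $q=K^{s+3}$, $X_0=X$ and $i_0=0$. We construct indices $i_l$ and sets $X_l$, with $X_s=\Omega$, such that $X_l$ is a union of $\Omega_{i_l}$-cosets in each of which $X_{l-1}$ has relative density at least $1/q$.

If $X_{l-1}$ has density at least $1/q$, take $i_l=e$ and $X_l=\Omega$. Otherwise, for $x\in X_{l-1}$, let $i(x)$ be the largest $i$ such that $X_{l-1}$ has relative density at least $1/q$ in $x+\Omega_i$. Then $i_{l-1}\le i(x)<e$. The relative density in $x+\Omega_{i(x)}$ is less than $2K/q$, because the next coset is at most $2K$ times larger. Let $i_l$ be the most common value of $i(x)$, and let $X_l$ be the union of the cosets $x+\Omega_{i_l}$ with $i(x)=i_l$. Then
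\[
|X_l|\ge\frac{q}{2K}\cdot\frac{|X_{l-1}|}{e}\ge K^s|X_{l-1}| .
\]
So $X_{s-1}$ has density at least $K^{-s}\ge1/q$, which gives $i_s=e$ and $X_s=\Omega$.

\emph{Weights.} Put $g_s=1$. For $l=s,\dots,1$, define $g_{l-1}$ by taking the mass of $g_l$ on each $\Omega_{i_l}$-coset and spreading it evenly over the part of $X_{l-1}$ in that coset. By downward induction, $g_l$ is nonnegative, has mean $1$, is supported on $X_l$, and is constant on $\Omega_{i_l}$-cosets. On each such coset, $g_{l-1}$ has mean $g_l$ and is at most $q\,g_l$.

\emph{Smoothing.} Let $T_l$ be the operator that averages a function over its translates by $\sum_bc_b\theta_{i_l}(a_b)$, with $0\le c_b<K$. Let $\chi$ be a nontrivial character of $\Omega_{i_l}$. Then $(\chi\circ\theta_{i_l})^{j}$ is a nontrivial character of $\Omega$ for $0<|j|<K$. Expanding the square gives
\[
\E_{a\in E}\Bigl|\frac1K\sum_{j=0}^{K-1}\chi(j\,\theta_{i_l}(a))\Bigr|^2\le\frac{1+\rho}{K}.
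\]
So the eigenvalue of $T_l$ at $\chi$ has mean square modulus at most $\lambda=((1+\rho)/K)^{s+4}$ over $\mathbf a$. On each $\Omega_{i_l}$-coset, the mean of $g_{l-1}^2$ is at most $q\,g_l^2$. Parseval's identity and the Cauchy--Schwarz inequality, applied coset by coset, give
\[
\E_{\mathbf a}\|T_lg_{l-1}-g_l\|_1\le\sqrt{\lambda q},
\]
where $\|\cdot\|_1$ is the mean absolute value. Each $T_l$ is a contraction in this norm, and
\[
T_s\cdots T_1g_0-1=\sum_{l=1}^sT_s\cdots T_{l+1}(T_lg_{l-1}-g_l).
\]
The functions $g_l$ do not depend on $\mathbf a$, so it does no harm that all $T_l$ use the same $\mathbf a$. We get
\[
\E_{\mathbf a}\|T_s\cdots T_1g_0-1\|_1\le s\sqrt{(1+\rho)^{s+4}/K}<\tfrac12 .
\]
The function $T_s\cdots T_1g_0$ vanishes outside $X+W(\{0,\dots,K-1\}^\ell)$. Hence this set has expected density above $1/2$. If $X'$ has the same profile as $X$, then for some $\mathbf a$ the two enlarged sets have total density above $1$, and so they intersect.
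\end{proof}

\subsection{The stream}

Write $G=\Lambda\times Y$. Here $\Lambda=\Gamma\times\F_K$ includes the first coordinate of $H$, and $Y=\F_K\times\Z_J$ consists of the other two. Apply Lemma~\ref{lem:prog} to $\Omega=\Lambda^{r-1}$. Since $1+\log_2|\Omega|\le n^{c+1}$, condition~\eqref{eq:small} shows that its hypotheses hold and that there are at most $K^\delta$ classes.

For $W\in\cW$, the $\F_K$-coordinates of $W(\mathbf c)$ are linear forms $L_1,\dots,L_{r-1}$ in $\mathbf c\bmod K$. Let $(L_i)_{i\in I}$ be a basis of their span. Put $M_i=0$ for $i\in I$. For $i\notin I$, choose forms $M_i$ so that the $r-1$ forms $(L_i)_{i\in I},(M_i)_{i\notin I}$ are linearly independent, which is possible as $\ell\ge r-1$. We regard $M_W(\mathbf c)=(M_i(\mathbf c))_i$ as an element of $Y^{r-1}$ with zero $\Z_J$-coordinates.

For $j\in[r]$, write $G^r=G\times\Omega\times Y^{r-1}$, where the first factor is the $j$th copy of $G$. For $g\in D$ and $W\in\cW$, define the \emph{piece} $U_j\cup V_{j,g,W}$ by
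\[
U_j=\{0\}\times\{0\}\times Y^{r-1},\qquad
V_{j,g,W}=\{(g,W(\mathbf c),M_W(\mathbf c)):\mathbf c\in\Z^\ell\cap(-K,K)^\ell\}.
\]
A piece has roughly $K^r$ elements, yet it forbids every difference $(g,W(\mathbf c),y)$ with $y\in Y^{r-1}$. There are $Q=r|D||\cW|=K^{O(s)}$ pieces. We number them $A_i$, $i\in\Z_Q$, and define the stream
\[
A=\bigcup_{i\in\Z_Q}A_i\times\{i\}\ \subseteq\ G^r\times\Z_Q .
\]
Each piece has between $|Y|^{r-1}$ and $|Y|^{r-1}+(2K)^\ell$ elements, so
\begin{equation}\label{eq:size}
|A|=|Y|^rK^{\pm O(s)}=K^{(1+\delta)r\pm O(s)}.
\end{equation}
Let $\sigma|\Lambda|^r$ be the largest size of a set $S\subseteq G^r$ that is a schedule for every piece. For such an $S$, the set $S\times\{0\}$ is a schedule for $A$. Conversely, each of the $Q$ layers of a schedule for $A$ is a schedule for every piece. With~\eqref{eq:size}, this gives
\begin{equation}\label{eq:util}
u(A)=\sigma K^{\pm O(s)}.
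\end{equation}

\begin{lemma}\label{lem:yes}
If $w\in\cL$, then $\sigma\ge K^{-\delta r-O(s)}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:base} there is a $D$-free set $S_1\subseteq\Gamma\times\Phi$ with $|S_1|\ge\frac12K^{-\delta}|\Lambda|$. Consider two distinct points of $S_1^r$. Their difference is not in $\pm(V_{j,g,W}-U_j)$, because $S_1$ is $D$-free. It is not in $U_j-U_j$, because the $\Lambda$-part of a point of $S_1$ determines its $Y$-part.

The only remaining collisions are differences $(0,W(\mathbf c),M_W(\mathbf c))$ with $\mathbf c\in(-2K,2K)^\ell$. Fix a piece and a point of $S_1^r$, and let $\tau_1,\dots,\tau_{r-1}$ be the types of the point outside block $j$. If adding such a difference leads to a point of $S_1^r$, then
\[
(\tau_i+L_i(\mathbf c))^2=\tau_i^2+M_i(\mathbf c)\qquad(1\le i\le r-1).
\]
For $i\in I$ this forces $L_i(\mathbf c)\in\{0,-2\tau_i\}$. These values determine every $L_i(\mathbf c)$, and then every $M_i(\mathbf c)$. So our $r-1$ independent forms take one of at most $2^r$ vectors of values. This leaves at most $4^\ell2^rK^{\ell-r+1}=K^{O(s)}$ vectors $\mathbf c$.

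Summing over the pieces, each point of $S_1^r$ collides with at most $K^{O(s)}$ others. A greedy choice keeps a $K^{-O(s)}$ fraction of $S_1^r$ with no collisions.
\end{proof}

\begin{lemma}\label{lem:no}
If $w\notin\cL$, then $\sigma\le K^{-(1-4\delta)r+O(1)}$.
\end{lemma}
\begin{proof}
Let $S$ be a schedule for every piece. For $j\in[r]$ and $x\in G$, project the points of $S$ whose $j$th block is $x$ to $\Omega$, and call the image $S_{j,x}$. The projection is injective, because $S$ is a schedule for $U_j$. Call $x$ \emph{$j$-heavy} if $S_{j,x}$ has density at least $K^{-r}$. At most $|G|K^{-r}|\Omega|=|Y|K^{-r}|\Lambda|^r$ points of $S$ have a $j$th block that is not $j$-heavy.

Let $x,x'$ be $j$-heavy, with $S_{j,x}$ and $S_{j,x'}$ in the same class of Lemma~\ref{lem:prog}. Then two points of $S$ differ by some $(x-x',W(\mathbf c),y)$. If $g=x-x'$ were in $D$, this would be a nonzero element of $V_{j,g,W}-U_j$, which is impossible. So the $j$-heavy elements of each class form a $D$-free set. By Lemma~\ref{lem:base}, the number of $j$-heavy elements is at most $K^\delta K^{3\delta}|\Gamma|=K^{4\delta-1}|\Lambda|$. Therefore
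\[
|S|\le\bigl(r|Y|K^{-r}+K^{(4\delta-1)r}\bigr)|\Lambda|^r .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Fix $0<\eps<1/2$. Given a set $A$ of $k\ge2$ integers in binary, distinguishing
\[
u(A)\ge k^{-\eps}\qquad\text{from}\qquad u(A)\le k^{-1+\eps}
\]
is NEXP-complete under deterministic polynomial-time many-one reductions. It is NP-hard when the integers are given in unary.
\end{theorem}
\begin{proof}
The group $G^r\times\Z_Q$ is a product of $r(\rho_0+3)+1$ cyclic groups. This number is a constant, so Lemma~\ref{lem:unroll} moves our stream to $\Z$ while changing its size and utilization by constant factors. The constants in the terms $O(s)$ are absolute and $r=s^2$. We can thus fix $s$, depending only on $\delta$, so that these terms add up to at most $\delta r$ in each estimate. Then~\eqref{eq:size} gives $K^r\le k\le K^{(1+2\delta)r}$. By~\eqref{eq:util} and Lemmas~\ref{lem:yes} and~\ref{lem:no},
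\[
w\in\cL\ \Rightarrow\ u(A)\ge K^{-2\delta r}\ge k^{-2\delta},\qquad
w\notin\cL\ \Rightarrow\ u(A)\le K^{-(1-5\delta)r}\le k^{-1+7\delta}.
\]
Since $K$ and $\log|\Gamma|$ are polynomial in $n$, every step takes deterministic polynomial time. In the NP version $\Gamma$ is trivial, so the final group, and with it the length of the stream, has polynomial size.

For membership in NEXP, guess a packing of $m$ translates, where $m$ is a large constant multiple of $L$. By Lemma~\ref{lem:finite}, the value of $T_m(A)$ separates the two cases.
\end{proof}

\begin{corollary}\label{cor:uncond}
For every $0<\eps<1$ there is $\gamma>0$ such that no deterministic algorithm estimates $d(A)$ within a factor $k^{1-\eps}$ in time $2^{O(b^\gamma)}$, where $b$ is the length of the binary encoding of $A$.
\end{corollary}
\begin{proof}
Here an estimate means a number in $[k^{-1+\eps}d(A),\,d(A)]$. It decides the problem of Theorem~\ref{thm:main} with parameter $\eps/3$. By the time hierarchy theorem, some language in $\mathrm{EXP}\subseteq\mathrm{NEXP}$ cannot be decided in time $2^{O(n)}$. Apply the reduction to this language, and take $\gamma$ such that $b^\gamma=O(n)$.
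\end{proof}

\begin{corollary}\label{cor:sp}
For every $0<\eps<1$, it is NP-hard to approximate {\sc String Pack} within $k^{1-\eps}$, even when the input is an explicit list of identical strings with $k$ ones.
\end{corollary}
\begin{proof}
Take the unary instance of Theorem~\ref{thm:main} with parameter $\eps/3$, in which $k$ tends to infinity, and list $m=L$ copies of its string. By Lemma~\ref{lem:finite}, the optimum lies between $m/d(A)$ and $2m/d(A)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We considered repeated requests for one on/off stream with $k$ busy slots on a channel of unit bandwidth. First fit is within a factor $k/2$ of the best admission rate. For slots given in binary, no deterministic polynomial-time algorithm estimates that rate within $k^{1-\eps}$. For explicitly listed requests, no such algorithm finds a schedule within $k^{1-\eps}$ of the shortest unless $\mathrm P=\mathrm{NP}$.

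In our instances $k$ grows with the input, and the unconditional bound uses streams of exponential length. We leave open the corresponding question for a single stream on a channel that carries several peaks at once.

Another direction is Motzkin's problem~\cite{CG}, which asks for the largest density of a $D$-free set of integers. Taking $D=(A-A)\setminus\{0\}$ in Theorem~\ref{thm:main} shows that this density is NEXP-hard to approximate within $|D|^{1/2-\eps}$ for $D$ given in binary. The greedy ratio there is $O(|D|)$, and we do not know the right exponent.

\appendix
\section*{APPENDIX}
\subsection*{Periodic Verifiers}

We prove Lemma~\ref{lem:pcp} by following a standard chain of PCP reductions and keeping each one invariant under translation. Notation here is independent of Section~\ref{sec:hard}, apart from that of the lemma.

A \emph{periodic constraint graph} has vertex set $V\times\Z_N$, a constant alphabet, and a list of \emph{edge types} $(v,v',g,\mathcal R)$. Such a type imposes the relation $\mathcal R$ on the labels of $(v,x)$ and $(v',x+g)$, for every $x$. The \emph{size} of the graph is its number of edge types. Its \emph{gap} is the least fraction of edges violated by a labeling. Put $m=\lfloor\log_2N\rfloor$.

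\paragraph{Step 1: an inverse polynomial gap.}
By~\cite{BFL}, $\cL$ has a polynomial-time nonadaptive verifier with oracle access to a proof, completeness $1$ and soundness $1/2$. Pad its number $q$ of queries to a power of two. For suitable $c$, we can pad its random string $\omega$ so that the numbers $y=\omega q+j$, $0\le j<q$, enumerate $[0,2^m)$. Then $y$ names the $j$th query made on $\omega$.

We test the consistency of the answers by routing, in the spirit of~\cite{PS}. A \emph{packet} is a pair (proof address, bit). Write $P\preceq P'$ if $P=P'$ or $P$ has a smaller address than $P'$; this relation is transitive. By~\cite{Ben}, every permutation of $[0,2^m)$ is a product of $2m-1$ layers, where layer $l$ swaps some of the pairs $\{y,y\oplus2^{b_l}\}$ and the bit positions $b_l$ are fixed.

Each site $x\in\Z_N$ stores a number $y(x)\in[0,N)$ and packets $P_0(x),\dots,P_{2m-1}(x)$. Put $y=y(x)$ and $P_*=P_{2m-1}$. The test at $x$ consists of condition 1 below and, if $y<2^m$, of conditions 2--4.
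\begin{enumerate}
\item $y(x+2^i)\equiv y+2^i\pmod N$ for $0\le i\le m$.
\item $P_0(x)$ has the address of query $y$. If $q$ divides $y$, the verifier accepts the bits of $P_0(x),\dots,P_0(x+q-1)$ on random string $y/q$.
\item For each layer $l$, with $x'=x+(y\oplus2^{b_l})-y$, the pair $(P_l(x),P_l(x'))$ is a permutation of $(P_{l-1}(x),P_{l-1}(x'))$.
\item $P_*(x)\preceq P_*(x+2^i)$ whenever $y+2^i<2^m$.
\end{enumerate}
If $w\in\cL$, all tests pass when $y(x)=x$ and the correct packets are routed into sorted order.

Let $w\notin\cL$, and suppose that an $\eta$ fraction of the tests fail. Every shift is a sum of at most $m+1$ powers of two. So the values of $y(x)-x$ at two independent random sites differ with probability at most $(m+1)\eta$. After a translation, $y(x)=x$ on all but an $(m+1)\eta$ fraction of the sites. Let $Z$ be the set of $x\in[0,2^m)$ at which the test fails or $y(x)\ne x$. Then $|Z|=O(m\eta2^m)$.

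Put $\theta=1/(4m+4)$. Call $x\in[0,2^m)$ \emph{clean} if $Z$ has density less than $\theta$ in every subinterval of $[0,2^m)$ that contains $x$. The other sites are covered by intervals of density at least $\theta$, and a minimal subcover covers no site more than twice. So at most $2|Z|/\theta$ sites are not clean.

We claim that $P_*(x)\preceq P_*(x')$ for clean $x<x'$. Choose $z$ uniformly in $[x,x']$ and consider the points
\[
x+\bigl((z-x)\bmod2^i\bigr),\qquad x'-\bigl((x'-z)\bmod2^i\bigr)\qquad(0\le i\le m).
\]
They form a monotone path from $x$ through $z$ to $x'$ whose nonzero steps are powers of two. Each point is distributed on an interval with endpoint $x$ or $x'$, with at most twice the uniform probabilities. It thus lies in $Z$ with probability less than $2\theta$. So some such path avoids $Z$, and condition 4 proves the claim.

Hence the last packets of all clean sites agree with a single proof $\Pi$. By condition 3, each layer moves all but at most $|Z|$ packets according to a permutation. So all but $O(m|Z|)$ of the packets $P_0(x)$ agree with $\Pi$. By condition 2, the verifier accepts $\Pi$ on all but $O(m|Z|)$ of its $2^m/q$ random strings. This forces $\eta=\Omega(1/(qm^2))$.

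The test is one circuit of size $m^{O(1)}$ that reads bits at fixed offsets from $x$. At each site, add a variable for the value of each gate. Also add a vertex holding the inputs and output of each gate, with edges that check these against the variables and require the output of the circuit to be true. A failed test forces a violated edge at its site. We obtain a periodic constraint graph of size $m^{O(1)}$ whose gap is $0$ if $w\in\cL$ and at least $m^{-O(1)}$ otherwise.

\paragraph{Step 2: a constant gap.}
A round of Dinur's amplification~\cite{Din} has four operations:
\begin{enumerate}
\item replace each vertex by a constant-degree expander on its edge ends, with equality constraints;
\item add self-loops and a constant-degree expander, with trivial constraints;
\item take a constant power of the graph;
\item replace each edge by a constant-size assignment tester.
\end{enumerate}
The second operation may use any regular graph of constant degree and constant spectral gap. The round preserves gap $0$ and turns gap $\eta$ into gap at least $\min(2\eta,\eta_0)$, for a constant $\eta_0>0$. It returns to a fixed alphabet, and it multiplies the number of edges by at most a constant.

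Operations 1, 3 and 4 depend only on the ordered list of edge ends at a vertex, on the walks of bounded length from a vertex, and on the relation of an edge, respectively. If edge ends are ordered by type, these operations commute with translation and can be carried out on the types. It remains to supply a periodic expander on $V\times\Z_N$.

Lemma~\ref{lem:bias} with $K=4$ gives a multiset $E$ in $\Z_N$ of bias at most $1/4$. By taking disjoint copies of the graph at the start, we ensure $|V|\ge4|E|$ in every round. Assign elements $a_v\in E$ to the $v\in V$ in cyclic order. Then $|\E_v\chi(a_v)|\le1/2$, and hence $\E_v|1-\chi(a_v)|^2\ge1$, for every nontrivial character $\chi$. Put the same explicit constant-degree expander on each set $V\times\{x\}$, and join $(v,x)$ to $(v,x+a_v)$.

The Laplacian preserves the functions of the form $g(v)\chi(x)$, for each $\chi$. Write $g=\mu+g^\perp$ with $\mu$ constant and $g^\perp$ of mean zero, and let $\|\cdot\|$ be the root mean square. The Laplacian form is at least
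\[
\lambda_0\|g^\perp\|^2+\E_v|1-\chi(a_v)|^2|g(v)|^2
\]
for a constant $\lambda_0>0$. If $\chi$ is nontrivial, the square root of the second term is at least $|\mu|-2\|g^\perp\|$, so the sum is $\Omega(\|g\|^2)$. If $\chi$ is trivial and $\mu=0$, the first term suffices. So the spectral gap is constant.

After $O(\log m)$ rounds and one more application of operation 1, we have a regular periodic constraint graph of constant degree and size $m^{O(1)}$. Its gap is $0$ if $w\in\cL$ and at least a positive constant otherwise. For $\cL\in\mathrm{NP}$ and $N=1$, such a graph of size $n^{O(1)}$ is given directly by~\cite{Din}.

\paragraph{Step 3: few patterns.}
We may assume that every relation is nonempty, since otherwise $w\notin\cL$ and we output one check with no patterns. Consider the following game. Pick a random vertex and a random edge end at it. One prover labels the vertex. The other receives the edge and returns a pair in its relation. They win if they agree at the chosen end. By Raz's theorem~\cite{Raz}, for some constant $\rho_0$ the $\rho_0$-fold parallel repetition has value at most $4^{-f^2}$ when $w\notin\cL$. The group $\Z_N^{\rho_0}$ acts freely on the questions of the repeated game, preserves the game, and has polynomially many orbits.

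We apply the test of Samorodnitsky and Trevisan~\cite{SaT}, with two alternative noise patterns to obtain perfect completeness. For a vertex question $v$, the proof holds a table $A_v$ indexed by the $\pm1$-valued functions on the possible answers. For an edge question $e$ it holds a similar table $B_e$, stored so that $B_e(-\psi)=-B_e(\psi)$. The verifier makes the following random choices, for $1\le i,j\le f$.
\begin{enumerate}
\item A question $v$, and $f$ independent choices of edge ends at $v$. These give questions $e_j$ and projections $\pi_j$ from answers to $e_j$ to answers to $v$.
\item Uniform $\pm1$-valued functions $\varphi_i$ on the answers to $v$, and $\psi_j,\xi_{ij}$ on the answers to $e_j$.
\item A uniform partition $Z_j^0\cup Z_j^1$ of the answers to $e_j$.
\end{enumerate}
Let $\mu_{ij}^b$ equal $\xi_{ij}$ on $Z_j^b$ and $1$ elsewhere. The verifier accepts if, for some $(b_1,\dots,b_f)\in\{0,1\}^f$,
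\[
T_{ij}:=A_v(\varphi_i)\,B_{e_j}(\psi_j)\,B_{e_j}\bigl((\varphi_i\circ\pi_j)\,\psi_j\,\mu_{ij}^{b_j}\bigr)=1\qquad\text{for all }i,j.
\]
A pattern is determined by the $3f$ bits $b_j$, $A_v(\varphi_i)$ and $B_{e_j}(\psi_j)$. We discard patterns that contradict themselves. Listing the orbits of the random choices, with constant multiplicities to make them equally likely, gives a periodic verifier of polynomial size with at most $8^f$ patterns per check.

If $w\in\cL$, let each table evaluate its argument at the answer given by a winning strategy. Choose $b_j$ so that the answer to $e_j$ is not in $Z_j^{b_j}$. Then every $T_{ij}=1$.

For $w\notin\cL$ we follow H{\aa}stad and Wigderson~\cite{HW}. Fix $b_1,\dots,b_f$. The probability that all $T_{ij}=1$ is
\[
2^{-f^2}\sum_{I\subseteq[f]^2}\zeta_I,\qquad \zeta_I=\E\prod_{(i,j)\in I}T_{ij}.
\]
Let $I$ be nonempty; by symmetry, assume $(1,1)\in I$. Fix all choices except $\varphi_1$, $\psi_1$ and $\xi_{11}$. The product becomes
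\[
P(\varphi_1)\,Q(\psi_1)\,B_{e_1}\bigl((\varphi_1\circ\pi_1)\psi_1\mu_{11}^{b_1}\bigr),
\]
where $P$ and $Q$ take values $\pm1$. Here $P$ collects $A_v(\varphi_1)$ and the factors with $j\ne1$. Given $v$, it is therefore independent of $e_1$, $\pi_1$ and $Z_1^{b_1}$. The expectation over the three remaining choices is
\[
\sum_{\alpha:\ \alpha\cap Z_1^{b_1}=\emptyset}\hat P(\pi_1^{\mathrm{odd}}\alpha)\,\hat Q(\alpha)\,\hat B_{e_1}(\alpha),
\]
where $\pi_1^{\mathrm{odd}}\alpha$ is the set of answers with an odd number of preimages in $\alpha$. Apply the Cauchy--Schwarz inequality and then average over $Z_1^{b_1}$. This gives
\[
\zeta_I^2\le\E\sum_\alpha\hat P(\pi_1^{\mathrm{odd}}\alpha)^2\,\hat B_{e_1}(\alpha)^2\,2^{-|\alpha|}.
\]
Only sets $\alpha$ of odd size contribute, so $\pi_1^{\mathrm{odd}}\alpha$ is nonempty.

Let the edge prover draw $\alpha$ with probability $\hat B_{e_1}(\alpha)^2$ and answer with a random element of it. Let the vertex prover sample $P$ given $v$, draw $\alpha'$ with probability $\hat P(\alpha')^2$, and answer with an element of $\alpha'$ if there is one. When $\alpha'=\pi_1^{\mathrm{odd}}\alpha$, they win with probability at least $1/|\alpha|\ge2^{-|\alpha|}$. Hence $\zeta_I^2\le4^{-f^2}$.

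Each choice of $b_1,\dots,b_f$ thus succeeds with probability at most $2\cdot2^{-f^2}$. So the value of the verifier is at most $2^{f+1-f^2}$, which proves Lemma~\ref{lem:pcp}.\qed

\end{document}
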